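# Bolza optimal control problems with linear equations and randomly perturbed nonconvex integrands: an inverse square law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bolza problems on large intervals for a controllable linear system. The integrand is coercive, convex in the control and subject to a uniform continuity condition. It may be nonconvex in the state and may depend on time, and no turnpike assumption is imposed. We add a bounded, nondegenerate random perturbation of amplitude $\epsilon$, independent on different unit time intervals. We prove that the endpoints of an interval of length $T$ decouple, up to any prescribed error in the cost, outside an event of probability $2e^{-c\epsilon^2T}$. Hence one trajectory, entered and left in time of order $\epsilon^{-2}$, is nearly optimal for all boundary conditions of bounded size. The exponent $2$ cannot be improved for any controllable system. For Lipschitz perturbations of variable amplitude, decoupling holds for every integrand if and only if the squares of the amplitudes have a divergent sum. We also show that on a given unit interval all sufficiently accurate approximate solutions are close, with high probability, to the turnpike or, near the endpoints, to infinite horizon optimal trajectories. For this closeness we do not obtain the scale $\epsilon^{-2}$, but we obtain a polynomial scale under quantitative assumptions on the data.

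*2020 Mathematics Subject Classification.* 49J15, 49J55, 49K40, 60K37, 93C05.

*Key words and phrases.* Bolza problem, minimal pair, nonconvex integrand, random perturbation, turnpike property.

## 1. Introduction

Zaslavski [18] studied Bolza problems on large intervals for a controllable linear system and an autonomous nonconvex integrand. He proved that approximate solutions stay near a turnpike, that near the ends of the interval they follow solutions of infinite horizon problems, and that both facts survive small time-dependent perturbations of the integrand. These results, like those of [17] for Lagrange problems, rest on two hypotheses, called (A2) and (A3) there. A unique steady state must attain the minimal long-run average cost, and it must attract every trajectory whose cost exceeds that rate by a bounded amount. The hypotheses are hard to check and may fail. If two steady states are equally good, optimal trajectories can remember their endpoints forever.

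In this paper we drop both hypotheses. We ask how long it takes a small random perturbation, chosen without knowledge of the integrand, to create a turnpike. If accuracy is measured by the cost, a time of order $\epsilon^{-2}$ suffices for every integrand, and for some integrands it is necessary.

We consider the system

$$x'(t)=Ax(t)+Bu(t)\quad\text{for a.e. }t, \tag{1.1}$$

where $A$ and $B$ are $n\times n$ and $n\times m$ matrices and $(A,B)$ is controllable. A *pair* on an interval consists of a locally absolutely continuous $x$ and a measurable $u$ satisfying (1.1). Put $K_M=\{x\in\mathbb R^n:|x|\le M\}$ and $s_+=\max\{s,0\}$.

Let $f:\mathbb R\times\mathbb R^n\times\mathbb R^m\to\mathbb R$ be a Borel function satisfying the following assumptions.

**(B1)** There are $a_0>0$ and an increasing unbounded function $\psi:[0,\infty)\to[0,\infty)$ such that
$$f(t,x,u)\ge\max\{\psi(|x|),\ \psi(w)w\}-a_0,\qquad w=(|Ax+Bu|-a_0|x|)_+ .$$
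For each $M$, $f(t,x,u)/|u|\to\infty$ as $|u|\to\infty$, uniformly in $t$ and $x\in K_M$.

**(B2)** The function $f$ is convex in $u$ and bounded on $\mathbb R\times E$ for each bounded $E\subset\mathbb R^{n+m}$.

**(B3)** For each $M>0$ and $\theta\in(0,1]$ there is $s>0$ such that
$$|f(t,x_1,u_1)-f(t,x_2,u_2)|\le\theta\,(1+|f(t,x_1,u_1)|)$$
whenever $x_1,x_2\in K_M$ and $|x_1-x_2|+|u_1-u_2|\le s$.

Every integrand satisfying the basic assumption (A1) of [18] satisfies (B1)–(B3).

Let $g$ be the perturbation of $f$ defined in Section 2. The ends of time intervals are integers throughout. For $k<l$ set
$$I(k,l,x,u)=\int_k^l g(t,x(t),u(t))\,dt,$$
$$\sigma_{k,l}(y,z)=\inf\{I(k,l,x,u):\ x(k)=y,\ x(l)=z\}.$$
The *excess* of a pair on $[k,l]$ is $I(k,l,x,u)-\sigma_{k,l}(x(k),x(l))$. A pair on a bounded or unbounded interval is *minimal* if its excess vanishes on every bounded subinterval.

Denote by $\mathfrak A(M)$ the set of lower semicontinuous functions $h:\mathbb R^n\times\mathbb R^n\to[0,\infty]$ such that $h(y,z)\le M$ for some $y,z\in K_M$. We study the problems

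$$I(k,l,x,u)+h(x(k),x(l))\to\min. \tag{$P_h$}$$

They include fixed, free and periodic boundary conditions and, up to an additive constant, the endpoint costs of [18]. A *$\gamma$-solution* of $(P_h)$ is a pair whose value exceeds the infimum by at most $\gamma$.

We now describe earlier work. The deterministic theory is surveyed in [14]. The splitting of the optimal value into two endpoint terms is proved under dissipativity in [2]. Generic turnpike theorems for nonconvex integrands, in the sense of Baire category, appear in [15, 16]. Their perturbations are built from an optimal trajectory of the given integrand.

For kinetic energy with a random potential, uniqueness of the global minimizer and exponential convergence are established in [6, 10, 11]. Dirr and Souganidis [5] treat more general Hamiltonians, using an attracting solution of the unforced equation. Loss of memory for random max-plus matrices is studied in [12]. These works do not determine how the time scale depends on the strength of a weak noise competing with an arbitrary nonconvex background.

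The scale $\epsilon^{-2}$ is the one predicted for one-dimensional disordered systems by the argument of Imry and Ma [8]. It is well understood for the random field Ising chain [3]. For general spin systems, the method of Aizenman and Wehr [1] and its quantitative form [4] control spatial averages. To our knowledge, decoupling at this scale for arbitrary nonconvex integrands is new.

As in [1], we use the fact that a change of boundary conditions changes the optimal value by a bounded amount, and we compare this bound with a martingale. The difficulty is that optimal trajectories in $\mathbb R^n$ are not ordered, so no fixed direction of the noise favours one of them over another. We choose the direction adaptively. At each time it approximates the difference of the two value functions accumulated so far. This difference depends only on past noise, and dynamic programming shows that it always orders the two trajectories in the same way.

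## 2. Random perturbations of integrands

Let $\varrho$ be an even probability density which is absolutely continuous on $\mathbb R$, vanishes outside $(-1,1)$, and has finite Fisher information
$$\mathcal I=\int_{\{\varrho>0\}}(\varrho')^2/\varrho .$$
An example is $\cos^2(\pi s/2)$ on $[-1,1]$. Let $\eta_{ij}$, $i\in\mathbb Z$, $j\ge1$, be independent random variables with density $\varrho$.

Let $V_j:[0,1]\times\mathbb R^n\to\mathbb R$, $j\ge1$, be continuous functions with the following properties.

**(V1)** The series $\sum_j|V_j|$ converges uniformly on compact sets, and its sum is at most $1$.

**(V2)** For each $M$, the linear span of the $V_j$ is dense in $C([0,1]\times K_M)$.

Given deterministic amplitudes $\epsilon_i\in[0,1]$, define for $t\in[i,i+1)$

$$g(t,x,u)=f(t,x,u)+\xi(t,x),\qquad \xi(t,x)=\epsilon_i\sum_j\eta_{ij}V_j(t-i,x). \tag{2.1}$$

Then $|g-f|\le\sup_i\epsilon_i$, so these are uniformly small time-dependent perturbations, as in [18]. Set
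$$\Sigma(k,l)=\sum_{k\le i<l}\epsilon_i^2 .$$

We always assume (B1)–(B3), (V1) and (V2). The next two assumptions are used only where stated.

**(V3)** There is $L_V>0$ such that $\sum_j|V_j(t,x)-V_j(t,y)|\le L_V|x-y|$.

**(L)** Assumption (V3) holds, and there are $p>1$ and $\kappa_0>0$ such that for each $M$ some $C_M>0$ has the following properties:

(i) in (B3) one can take $s=\theta/C_M$;

(ii) $f(t,x,u)\ge|u|^p/C_M-C_M$ for $x\in K_M$;

(iii) for each $\theta\in(0,1]$, every $1$-Lipschitz function $[0,1]\times K_M\to[-1,1]$ is uniformly within $\theta$ of a finite sum $\sum_j\lambda_jV_j$ with $(\sum_j\lambda_j^2)^{1/2}\le C_M\theta^{-\kappa_0}$.

For example, for each integer $\nu\ge0$ take the multilinear hat functions of the grid $2^{-\nu}\mathbb Z^{n+1}$ and multiply them by $2^{-2\nu-1}$. Together they satisfy (V1)–(V3). Interpolation on these grids gives (L)(iii) with $\kappa_0=(n+5)/2$.

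Constants may depend on $A$, $B$, $\varrho$, the $V_j$, the bounds in the assumptions, and the indicated parameters. They never depend on the amplitudes, the realization of the noise or the time interval. A statement holds with probability at least $\alpha$ if it holds on an event of such probability.

## 3. Turnpike results for Bolza problems

The interaction of the two endpoints is measured by

$$\Delta_{k,l}(M)=\sup_{y,y',z,z'\in K_M}\big[\sigma_{k,l}(y,z)+\sigma_{k,l}(y',z')-\sigma_{k,l}(y,z')-\sigma_{k,l}(y',z)\big]. \tag{3.1}$$

Exchanging $z$ and $z'$ changes the sign of the bracket, so $\Delta_{k,l}(M)$ also bounds its absolute value. It vanishes exactly when $\sigma_{k,l}$ is, on $K_M\times K_M$, a function of $y$ plus a function of $z$. The following is our main result.

**Theorem 3.1.** *Let $M,\delta>0$. There exists $c=c(M,\delta)>0$ such that for all amplitudes and all $k<l$,*
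$$\mathbb P\{\Delta_{k,l}(M)>\delta\}\le2e^{-c\,\Sigma(k,l)}.$$
*If (L) holds, there is $\kappa>0$ such that one can take $c=c(M)\delta^\kappa$ for $\delta\le1$.*

The next theorem says that one trajectory serves all Bolza problems.

**Theorem 3.2.** *There is $M_*>0$ such that for every realization there exists a minimal pair $(x_*,u_*)$ on $\mathbb R$ with $|x_*|\le M_*$.*

*Let $M,\delta>0$. There exists $c>0$ such that for all $k<a\le b<l$ the following holds with probability at least*
$$1-2e^{-c\,\Sigma(k,a)}-2e^{-c\,\Sigma(b,l)} .$$
*For each such pair $(x_*,u_*)$ and each $h\in\mathfrak A(M)$, problem $(P_h)$ on $[k,l]$ has a $\delta$-solution which coincides with $(x_*,u_*)$ on $[a,b]$.*

Thus, for a constant amplitude $\epsilon$, it suffices to allow a time of order $\epsilon^{-2}$ at each end, however long the interval is. Conversely, accurate solutions must be close to this trajectory.

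**Theorem 3.3.** *Let $M,\rho>0$ and $\gamma\in(0,1/3]$. There exist $C=C(\rho)$ and $c=c(M,\gamma)>0$ such that, if $k<i<l-1$ and $\epsilon_i>0$, the following holds with probability at least*
$$1-C\gamma/\epsilon_i-2e^{-c\,\Sigma(k,i)}-2e^{-c\,\Sigma(i+1,l)} .$$
*For all $h_1,h_2\in\mathfrak A(M)$ and all $\gamma$-solutions $(x_1,u_1)$ of $(P_{h_1})$ and $(x_2,u_2)$ of $(P_{h_2})$ on $[k,l]$,*
$$|x_1(t)-x_2(t)|\le\rho\quad\text{for all }t\in[i,i+1].$$
*Under (L) one can take $c=c(M)\gamma^\kappa$.*

*If all $\epsilon_i>0$ and $\Sigma(-\infty,0)=\Sigma(0,\infty)=\infty$, then almost surely all minimal pairs on $\mathbb R$ with bounded trajectories have the same trajectory.*

For $M\ge M_*$ the pair $(x_*,u_*)$ is among those compared in Theorem 3.3, since it solves a problem with fixed endpoints in $K_M$.

We next describe solutions near the endpoints. The following result is the counterpart of Theorem 5.3 of [18] without (A2) and (A3).

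**Theorem 3.4.** *Assume that $\Sigma(-\infty,0)=\Sigma(0,\infty)=\infty$. Almost surely, the limits*
$$\pi_k(y)=\lim_{l\to\infty}[\sigma_{k,l}(y,0)-\sigma_{k,l}(0,0)],\qquad \pi_l^-(z)=\lim_{k\to-\infty}[\sigma_{k,l}(0,z)-\sigma_{k,l}(0,0)]$$
*exist locally uniformly. For $l-k\ge2$ put $\phi_h(y,z)=\pi_k(y)+\pi_l^-(z)+h(y,z)$.*

*1. Let $M,\delta>0$. There is $c>0$ such that, with probability at least $1-2e^{-c\,\Sigma(k,l)}$, the following holds for all $h\in\mathfrak A(M)$. The infimum in $(P_h)$ differs from $\sigma_{k,l}(0,0)+\inf\phi_h$ by at most $\delta$, and every $\gamma$-solution with $\gamma\le1$ satisfies*
$$\phi_h(x(k),x(l))\le\inf\phi_h+\gamma+\delta .$$

*2. Let $M,\rho>0$ and $\gamma\in(0,1]$, and let all $\epsilon_i$ be positive. There are $C=C(M,\rho)$ and $c=c(M,\gamma)>0$ with the following property. Fix $h\in\mathfrak A(M)$ and $k<a<b<l$. With probability at least*
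$$1-C\gamma\sum_{i\in[k,a)\cup[b,l)}\epsilon_i^{-1}-2e^{-c\,\Sigma(a,b)}$$
*there exist minimal pairs $(x^+,u^+)$ on $[k,\infty)$ and $(x^-,u^-)$ on $(-\infty,l]$, with bounded trajectories, such that $\phi_h(x^+(k),x^-(l))=\inf\phi_h$ and every $\gamma$-solution of $(P_h)$ satisfies*
$$|x-x^+|\le\rho\ \text{ on }[k,a],\qquad |x-x^-|\le\rho\ \text{ on }[b,l].$$

The last theorem shows that the dependence on the amplitudes in Theorem 3.1 is sharp.

**Theorem 3.5.** *Assume (V3). Let $y_1\ne y_2$ and $Ay_\nu+Bv_\nu=0$ for $\nu=1,2$. Put $d(x)=\min_\nu|x-y_\nu|$. Suppose that $f(t,y_\nu,v_\nu)=0$ and $f(t,x,u)\ge c_*d(x)^q$, where $c_*>0$ and $q\in\{1,2\}$.*

*Then there are $\delta_*,\epsilon_*,C>0$ with the following property. Let $k<l$ and $\epsilon_i\le\epsilon_*$ for $k\le i<l$. The event that*
$$\sigma_{k,l'}(y_1,y_2)+\sigma_{k,l'}(y_2,y_1)-\sigma_{k,l'}(y_1,y_1)-\sigma_{k,l'}(y_2,y_2)\ge\delta_*\quad\text{for all }l'\in(k,l] \tag{3.2}$$
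*has probability at least $1-C\Sigma(k,l)$ if $q=2$, and at least $\frac38e^{-C\Sigma(k,l)}$ if $q=1$.*

Such integrands exist for every controllable system. Since $B\ne0$, there is a steady pair $(y_2,v_2)$ with $y_2\ne0$. Take $y_1=0$, $v_1=0$, a matrix $H$ with $Hy_2=v_2$, and
$$f=|x|^q|x-y_2|^q+|u-Hx|^2 .$$

Suppose that (3.2) holds and $\delta<\delta_*/2$. Then a $\delta$-solution from $y_1$ to $y_1$ cannot meet a $\delta$-solution from $y_2$ to $y_2$, because exchanging them at a common point would contradict (3.2). Hence the scale $\epsilon^{-2}$ in Theorem 3.2 is sharp as well.

**Corollary 3.6.** *Assume (V3). The following conditions are equivalent:*

*(a) $\sum_{i\ge0}\epsilon_i^2=\infty$;*

*(b) for every $f$ satisfying (B1)–(B3), almost surely $\lim_{l\to\infty}\Delta_{k,l}(M)=0$ for all $k$ and $M$.*

In particular, the perturbation may vanish at infinity: $\epsilon_i=\epsilon(1+|i|)^{-1/2}$ is enough. One probability measure serves all integrands, so the results are of the prevalence type introduced in [7].

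**Remark.** For a constant amplitude, Theorem 3.3 and assertion 2 of Theorem 3.4 require $\gamma$ to be a small multiple of $\epsilon$. Under (L) they therefore give the time scale $\epsilon^{-2-\kappa}$. We do not know whether $\epsilon^{-2}$ suffices for these two statements. Also, Theorem 3.3 concerns each unit interval separately, and does not assert closeness on all of them at once.

## 4. Auxiliary results

The results of this section hold for every realization. Adding a constant to $f$ does not affect Theorems 3.1–3.4. Until Section 9 we therefore assume that
$$g\ge\max\{\psi(|x|),\psi(w)w\}\ge0 .$$

By controllability, for all $y,z$ there is a pair on $[i,i+1]$ from $y$ to $z$ with

$$|x(t)|+|u(t)|\le C(|y|+|z|). \tag{4.1}$$

By (B2), $\sigma_{i,i+1}\le C_0(M)$ on $K_M\times K_M$. Let $c_0$ be an upper bound for the cost of the zero pair on a unit interval.

**Lemma 4.1.** *For each $S>0$, the trajectories of the pairs with $I(i,i+1,x,u)\le S$ are uniformly bounded and equicontinuous, and their controls are uniformly integrable. The infimum defining $\sigma_{k,l}(y,z)$ is attained.*

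*Proof.* Since $\int\psi(|x|)\le S$, at some time $|x|$ is bounded in terms of $S$. Since $\int\psi(w)w\le S$, the integral of $w$ is bounded. The inequality $|x'|\le a_0|x|+w$ and Gronwall's lemma now bound $x$. The second part of (B1) gives uniform integrability of $u$, and hence of $x'$.

A sequence of pairs with bounded costs on $[k,l]$ therefore has a subsequence whose trajectories converge uniformly and whose controls converge weakly in $L^1$. The limit is a pair. An integral functional is lower semicontinuous under this convergence if its integrand is nonnegative, measurable in $t$, continuous in $(x,u)$ and convex in $u$ [9]. Thus the infimum is attained. □

By Lemma 4.1 there is a nondecreasing unbounded function $\beta\ge0$ such that

$$I(i,i+1,x,u)\ge\beta\big(\max_{[i,i+1]}|x|\big). \tag{4.2}$$

Fix $M_0$ with $\beta(M_0)\ge c_0+1$.

**Lemma 4.2.** *For each $M$ there are $C(M)$, $r(M)\ge M$ and a compact set $\mathcal P_M\subset C([0,1];K_{r(M)})$ with the following property. If a pair on $[k,l]$ has endpoints in $K_M$ and excess at most $1$, then for $k\le i<l$,*
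$$I(i,i+1,x,u)\le C(M),\qquad x(i+\cdot)\in\mathcal P_M .$$

*Proof.* Put $M_1=\max\{M,M_0\}$. Let $a<b$ be consecutive among the integers $i\in[k,l]$ with $|x(i)|\le M_1$. If $b=a+1$, then $I(a,b,x,u)\le C_0(M_1)+1$.

Otherwise each unit interval in $[a,b]$ costs at least $c_0+1$, by (4.2). Comparison with a pair which goes to $0$, rests there and then goes to $x(b)$ gives
$$(c_0+1)(b-a)\le I(a,b,x,u)\le2C_0(M_1)+c_0(b-a)+1 .$$
So $b-a$ and $I(a,b,x,u)$ are bounded. Since $g\ge0$, the cost of each unit interval is bounded. By Lemma 4.1 we may take for $\mathcal P_M$ the closure of the set of all paths $x(i+\cdot)$ which occur. □

**Lemma 4.3.** *1. The functions $\sigma_{k,l}$ have a common modulus of continuity on $K_M\times K_M$. In particular, their oscillations there are uniformly bounded. Under (L) they are uniformly Lipschitz there.*

*2. There is $C$ such that for $l-k\ge2$ and all $y,z$,*
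$$\sigma_{k,l}(y,z)\ge\sigma_{k,l}(0,0)+\beta(|y|)+\beta(|z|)-C .$$

*Proof.* Take a minimal pair from $y$ to $z$. On $[k,k+1]$ add to it a pair from $y'-y$ to $0$ satisfying (4.1). By Lemma 4.2, (B3) and (V1), the change of cost tends to zero uniformly as $|y-y'|\to0$. Under (L) it is $O(|y-y'|)$. The other endpoint is treated in the same way. This proves assertion 1.

For assertion 2 take again a minimal pair from $y$ to $z$. Its first and last unit intervals cost at least $\beta(|y|)$ and $\beta(|z|)$. If $|x(i)|>M_0$ for all integers $i\in(k,l)$, each remaining unit interval costs at least $c_0$, and comparison with the zero pair gives the claim.

Otherwise let $a$ and $b$ be the first and last integers in $(k,l)$ at which $|x|\le M_0$. Put $N=(a-k-1)+(l-b-1)$. By (4.2),
$$\sigma_{k,l}(y,z)\ge\beta(|y|)+\beta(|z|)+c_0N+I(a,b,x,u).$$
A pair which rests at $0$ outside $[a-1,b+1]$ and follows $(x,u)$ on $[a,b]$ shows that
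$$\sigma_{k,l}(0,0)\le2C_0(M_0)+c_0N+I(a,b,x,u).$$
The claim follows. □

Lemma 4.3 implies the following property.

**(P)** For each $M$ there is $M'\ge M$ such that, if $h\in\mathfrak A(M)$ and $l-k\ge2$, then $(P_h)$ has a solution and all its $1$-solutions have endpoints in $K_{M'}$.

Lower semicontinuity of the cost and continuity of $\sigma$ also show that a limit of minimal pairs, in the sense used in Lemma 4.1, is minimal.

**Lemma 4.4.** *If $k\le a<b\le l$, then $\Delta_{k,l}(M)\le\Delta_{a,b}(r(M))$.*

*Proof.* Let $x_1$ be a minimal trajectory from $y$ to $z'$, and $x_2$ a minimal trajectory from $y'$ to $z$. Both lie in $K_{r(M)}$. On $[a,b]$ replace them by minimal pairs from $x_1(a)$ to $x_2(b)$ and from $x_2(a)$ to $x_1(b)$. We obtain pairs from $y$ to $z$ and from $y'$ to $z'$. The sum of the costs has grown by at most $\Delta_{a,b}(r(M))$. □

**Lemma 4.5.** *Let $k<a\le b<l$. Let $(x_1,u_1)$ and $(x_2,u_2)$ be pairs on $[k,l]$ with trajectories in $K_M$ and excesses $e_1,e_2$. There is a pair which has the endpoints of $x_1$, coincides with $(x_2,u_2)$ on $[a,b]$, and has excess at most*
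$$e_1+e_2+\Delta_{k,a}(M)+\Delta_{b,l}(M).$$

*Proof.* Exchange the parts of the two pairs on $[a,b]$, and join these parts to the original endpoints by minimal pairs on $[k,a]$ and $[b,l]$. The sum of the two costs, and so the sum of the two excesses, grows by at most $\Delta_{k,a}(M)+\Delta_{b,l}(M)$. Both new excesses are nonnegative, which gives the bound. □

## 5. Auxiliary results for Theorem 3.1

For a continuous path $\omega:[0,1]\to\mathbb R^n$ and a trajectory $x$ put
$$\ell_j(\omega)=\int_0^1V_j(t,\omega(t))\,dt,\qquad \ell_{ij}(x)=\ell_j(x(i+\cdot)).$$
Then $|\ell_j|\le1$, and the random part of the cost equals $\sum_{i,j}\epsilon_i\eta_{ij}\ell_{ij}(x)$.

The value $\sigma_{k,l}(y,z)$ is an infimum of continuous affine functions of the variables $\eta_{ij}$ with $k\le i<l$. It is therefore measurable, and it is concave and Lipschitz in each of these variables. Almost surely all its partial derivatives $\partial_{ij}$ with respect to them exist. The affine function of a minimal pair touches the value from above. Hence, almost surely,

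$$\partial_{ij}\sigma_{k,l}(y,z)=\epsilon_i\ell_{ij}(x)\quad\text{for every minimal pair $(x,u)$ from $y$ to $z$.} \tag{5.1}$$

Let $\mathcal D_M\subset C(K_{r(M)})$ be the closure of the set of all functions
$$\sigma_{a,b}(y',\cdot)-\sigma_{a,b}(y,\cdot),\qquad \sigma_{a,b}(\cdot,y')-\sigma_{a,b}(\cdot,y),$$
taken over all $y,y'\in K_M$, intervals, amplitudes and realizations. By Lemma 4.3 this set is compact.

**Lemma 5.1.** *Let $M>0$ and $\theta\in(0,1]$. There is a finite set $\mathcal C$ of finitely supported sequences with the following property. For each $D\in\mathcal D_M$ and $e\in\{0,1\}$ there is $\lambda\in\mathcal C$ such that*
$$\Big|D(\omega(e))-\sum_j\lambda_j\ell_j(\omega)\Big|\le\theta\quad\text{for all }\omega\in\mathcal P_M. \tag{5.2}$$
*Let $\Lambda(M,\theta)$ be the largest Euclidean norm of an element of $\mathcal C$. Under (L) one can arrange that $\Lambda(M,\theta)\le C(M)\theta^{-\kappa_1}$ for some $\kappa_1>0$ independent of $M$.*

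*Proof.* By compactness there is $\tau\in(0,1]$ such that $|D(\omega(t))-D(\omega(e))|\le\theta/3$ for all $D$, $\omega$ and $|t-e|\le\tau$. The function
$$\chi_e(t)=2\tau^{-1}(1-|t-e|/\tau)_+$$
has integral $1$ over $[0,1]$. Choose a finite $\theta/3$-net in $\mathcal D_M$. For each of its elements $D$ and each $e$, use (V2) to approximate $\chi_e(t)D(x)$ within $\theta/3$ by a finite sum $\sum_j\lambda_jV_j$. The resulting sequences form $\mathcal C$.

Under (L), the functions in $\mathcal D_M$ are uniformly Lipschitz, and the paths in $\mathcal P_M$ are uniformly Hölder with exponent $1-1/p$. So $\tau$ can be taken to be a constant multiple of $\theta^{p/(p-1)}$. The supremum and the Lipschitz constant of $\chi_eD$ are $O(\tau^{-2})$, and (L)(iii) gives the bound on $\Lambda$. □

The next proposition is the main step of the paper.

**Proposition 5.2.** *For each $M$ there is $C(M)$ with the following property. Let $\theta\in(0,1]$, $y,y',z,z'\in K_M$ and $k<N<l$. Assume that $\Sigma_1=\Sigma(k+1,N)$ and $\Sigma_2=\Sigma(N,l-1)$ are positive. Then the bracket $Q$ in (3.1) satisfies*
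$$\mathbb E\,Q_+\le4\theta+C(M)\Lambda(M,\theta)\big(\Sigma_1^{-1/2}+\Sigma_2^{-1/2}\big).$$

*Proof.* Write $\sigma=\sigma_{k,l}$, and for $k<i<l$ put
$$F=\sigma(y',z)-\sigma(y,z),\qquad D_i=\sigma_{k,i}(y',\cdot)-\sigma_{k,i}(y,\cdot),$$
$$\widetilde F=\sigma(y,z')-\sigma(y,z),\qquad \widetilde D_i=\sigma_{i,l}(\cdot,z')-\sigma_{i,l}(\cdot,z).$$
By Lemma 4.3, $|F|$ and $|\widetilde F|$ are at most some $C_1(M)$.

*Step 1: reduction to two gaps.* Fix a realization and a minimal pair $(x,u)$ from $y$ to $z$. Set
$$\Gamma=D_N(x(N))-F,\qquad \widetilde\Gamma=\widetilde D_N(x(N))-\widetilde F .$$
Since $\sigma(y,z)=\sigma_{k,N}(y,x(N))+\sigma_{N,l}(x(N),z)$, we have
$$\Gamma=\sigma_{k,N}(y',x(N))+\sigma_{N,l}(x(N),z)-\sigma(y',z)\ge0,$$
$$\widetilde\Gamma=\sigma_{k,N}(y,x(N))+\sigma_{N,l}(x(N),z')-\sigma(y,z')\ge0 .$$
Add these identities and use $\sigma(y',z')\le\sigma_{k,N}(y',x(N))+\sigma_{N,l}(x(N),z')$. This gives

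$$Q_+\le\Gamma+\widetilde\Gamma. \tag{5.3}$$

*Step 2: the function $D_i$ orders the trajectories.* Let $\bar x$ be a minimal trajectory from $y'$ to $z$, and let $k<i<N$. We have
$$\sigma_{k,N}(y',x(N))\le\sigma_{k,i}(y',x(i))+I(i,N,x,u),$$
with equality when $y'$ is replaced by $y$. Hence $D_N(x(N))\le D_i(x(i))$. Similarly,
$$\sigma(y,z)\le\sigma_{k,i}(y,\bar x(i))+\sigma_{i,l}(\bar x(i),z),$$
with equality when $y$ is replaced by $y'$. Hence $D_i(\bar x(i))\le F$. Therefore

$$\Gamma\le D_i(x(i))-D_i(\bar x(i)),\qquad k<i<N. \tag{5.4}$$

*Step 3: passage to derivatives.* Enumerate $\mathcal C$, and let $(\lambda_{ij})_j$ be its first element satisfying (5.2) with $D=D_i$ and $e=0$. Condition (5.2) is closed in $D$. Thus $\lambda_{ij}$ is a measurable function of the variables $\eta_{i'j'}$ with $i'<i$. By (5.4), (5.2) and Lemma 4.2,
$$\Gamma\le2\theta+\sum_j\lambda_{ij}\big(\ell_{ij}(x)-\ell_{ij}(\bar x)\big).$$
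By (5.1), $\partial_{ij}F=\epsilon_i(\ell_{ij}(\bar x)-\ell_{ij}(x))$ almost surely. Multiply the last inequality by $\epsilon_i^2$ and sum over $i$. We obtain, almost surely,

$$\Gamma\le G:=2\theta-\Sigma_1^{-1}\sum_{k<i<N}\sum_j\epsilon_i\lambda_{ij}\,\partial_{ij}F. \tag{5.5}$$

The variable $G$ is measurable and does not depend on the choice of minimal pairs.

*Step 4: integration by parts.* Put $s_{ij}=-(\varrho'/\varrho)(\eta_{ij})$. Then $\mathbb Es_{ij}=0$ and $\mathbb Es_{ij}^2=\mathcal I$. The coefficient $\lambda_{ij}$ does not depend on $\eta_{ij}$, and $\varrho(\pm1)=0$. Integration by parts in $\eta_{ij}$ gives
$$\mathbb E[\lambda_{ij}\partial_{ij}F]=\mathbb E[F\lambda_{ij}s_{ij}].$$

The variables $\lambda_{ij}s_{ij}$ are pairwise orthogonal. Indeed, if $i'\le i$ and $(i',j')\ne(i,j)$, then $s_{ij}$ is independent of $\lambda_{ij}\lambda_{i'j'}s_{i'j'}$. Hence $Z=\sum_{k<i<N}\sum_j\epsilon_i\lambda_{ij}s_{ij}$ satisfies $\mathbb EZ^2\le\mathcal I\Lambda^2\Sigma_1$. By the Cauchy–Schwarz inequality,

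$$\mathbb EG=2\theta-\Sigma_1^{-1}\mathbb E[FZ]\le2\theta+C_1(M)\,\mathcal I^{1/2}\Lambda\,\Sigma_1^{-1/2}. \tag{5.6}$$

*Step 5: the second gap.* Let $\hat x$ be a minimal trajectory from $y$ to $z'$. The argument of Step 2 with time reversed gives
$$\widetilde\Gamma\le\widetilde D_{i+1}(x(i+1))-\widetilde D_{i+1}(\hat x(i+1)),\qquad N\le i<l-1 .$$
Apply (5.2) on $[i,i+1]$ with $D=\widetilde D_{i+1}$ and $e=1$. The coefficients now depend only on the variables $\eta_{i'j'}$ with $i'>i$. So Steps 3 and 4 apply to $\widetilde F$, with the order of the indices reversed. They give $\widetilde\Gamma\le\widetilde G$ almost surely, where $\widetilde G$ is measurable and
$$\mathbb E\widetilde G\le2\theta+C_1(M)\,\mathcal I^{1/2}\Lambda\,\Sigma_2^{-1/2}.$$
Together with (5.3), (5.5) and (5.6), this proves the proposition. □

## 6. Proof of Theorem 3.1

We may assume that $\delta\le1$. Put $M_1=r(M)$. By Lemma 4.3 there is a finite set $\mathcal N\subset K_{M_1}$ such that moving $y,y',z,z'\in K_{M_1}$ to nearest points of $\mathcal N$ changes the bracket in (3.1) by at most $\delta/2$. Set
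$$\theta=\frac{\delta}{32\,|\mathcal N|^4},\qquad S=6+\Big(\frac{C(M_1)\Lambda(M_1,\theta)}{\theta}\Big)^2,$$
where $C(M_1)$ is the constant of Proposition 5.2.

Suppose that $\Sigma(a,b)\ge S$. Let $N$ be the least integer with $\Sigma(a,N)\ge S/2$. Since all $\epsilon_i\le1$, both $\Sigma(a+1,N)$ and $\Sigma(N,b-1)$ are at least $S/2-2$. Proposition 5.2 gives $\mathbb EQ_+\le8\theta$ for every quadruple of points of $\mathcal N$. By Markov's inequality,

$$\mathbb P\{\Delta_{a,b}(M_1)>\delta\}\le|\mathcal N|^4\,\frac{8\theta}{\delta/2}=\frac12. \tag{6.1}$$

The interval $[k,l]$ contains $J=\lfloor\Sigma(k,l)/(S+1)\rfloor$ nonoverlapping intervals $[a,b]$ with $\Sigma(a,b)\ge S$. The corresponding variables $\Delta_{a,b}(M_1)$ are independent. By Lemma 4.4, if $\Delta_{k,l}(M)>\delta$, then all of them exceed $\delta$. By (6.1),
$$\mathbb P\{\Delta_{k,l}(M)>\delta\}\le2^{-J}\le2e^{-c\,\Sigma(k,l)},\qquad c=\frac{\log2}{S+1}.$$

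Under (L) we can take $|\mathcal N|\le C\delta^{-n}$. By Lemma 5.1, $S$ is then bounded by a constant multiple of a power of $1/\delta$. Theorem 3.1 is proved.

We record a consequence. By Lemma 4.4, $\limsup_{l\to\infty}\Delta_{k,l}(M)\le\Delta_{k,b}(r(M))$ for every $b>k$. Theorem 3.1 therefore gives

$$\Sigma(0,\infty)=\infty\ \Longrightarrow\ \lim_{l\to\infty}\Delta_{k,l}(M)=0\ \text{ for all $k$ and $M$, almost surely.} \tag{6.2}$$

The same holds as $k\to-\infty$ if $\Sigma(-\infty,0)=\infty$.

## 7. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Put $M_*=r(1)$. By Lemmas 4.1 and 4.2 and a diagonal argument, minimal pairs from $0$ to $0$ on $[-T,T]$ converge along a subsequence to a minimal pair on $\mathbb R$ with trajectory in $K_{M_*}$.

Let $M_1=\max\{M_*,r(M')\}$, with $M'$ as in (P). By Theorem 3.1, with the stated probability both $\Delta_{k,a}(M_1)$ and $\Delta_{b,l}(M_1)$ are at most $\delta/2$. On this event, apply Lemma 4.5 to a solution of $(P_h)$ and to $(x_*,u_*)$. The resulting pair has the endpoints of a solution and excess at most $\delta$, so it is a $\delta$-solution. □

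The next lemma is a continuous version of the isolation argument of [13].

**Lemma 7.1.** *Let $M,\rho>0$. There is $C=C(M,\rho)$ with the following property. Fix $h\in\mathfrak A(M)$, $\gamma\in(0,1]$ and $k\le i<l$, with $l-k\ge2$ and $\epsilon_i>0$. With probability at least $1-C\gamma/\epsilon_i$, the trajectories of any two $\gamma$-solutions of $(P_h)$ differ by at most $\rho$ on $[i,i+1]$.*

*Proof.* By (P) and Lemma 4.2, the paths $x(i+\cdot)$ of all $\gamma$-solutions lie in $\mathcal P_{M'}$. The functionals $\ell_j$ separate the points of this set. Indeed, if they agree on $\omega_1$ and $\omega_2$, then by (V2) so does the functional $\omega\mapsto\int_0^1|\omega-\omega_1|$, and $\omega_1=\omega_2$. By compactness there are $J$ and $\alpha>0$ such that any two paths of $\mathcal P_{M'}$ at distance at least $\rho$ differ by at least $\alpha$ in some $\ell_j$ with $j\le J$.

Fix $j\le J$ and all the variables except $\eta_{ij}$. Let $v(s)$ be the infimum in $(P_h)$ when $\eta_{ij}=s\in\mathbb R$. The function $v$ is concave and $\epsilon_i$-Lipschitz. Put $\tau=3\gamma/(\epsilon_i\alpha)$ and
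$$W(s)=2v(s)-v(s-\tau)-v(s+\tau)\ge0 .$$
Then
$$\int_{\mathbb R}W=\tau^2\big(v'(-\infty)-v'(\infty)\big)\le2\epsilon_i\tau^2 .$$

Suppose that for the value $s$ there are two $\gamma$-solutions with $\ell_{ij}(x_1)-\ell_{ij}(x_2)\ge\alpha$. Use the first to bound $v(s-\tau)$ and the second to bound $v(s+\tau)$. This gives $W(s)\ge\tau\epsilon_i\alpha-2\gamma=\gamma$. The set $\{W\ge\gamma\}$ has Lebesgue measure at most $2\epsilon_i\tau^2/\gamma=18\gamma/(\epsilon_i\alpha^2)$. Summing over $j\le J$ gives the lemma with $C=18J\alpha^{-2}\max\varrho$. □

*Proof of Theorem 3.3.* Let $h_0$ vanish at $(0,0)$ and equal $\infty$ elsewhere. Put $M_1=\max\{M_*,r(M')\}$. By Theorem 3.1 and Lemma 7.1, with the stated probability both of the following hold:

(i) $\Delta_{k,i}(M_1)\le\gamma$ and $\Delta_{i+1,l}(M_1)\le\gamma$;

(ii) the trajectories of any two $3\gamma$-solutions of $(P_{h_0})$ differ by at most $\rho$ on $[i,i+1]$.

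This event does not depend on $h_1$ and $h_2$. Each pair $(x_\nu,u_\nu)$ has excess at most $\gamma$ and trajectory in $K_{M_1}$. Apply Lemma 4.5 to a solution of $(P_{h_0})$ and to $(x_\nu,u_\nu)$. By (i), we obtain a $3\gamma$-solution of $(P_{h_0})$ which coincides with $(x_\nu,u_\nu)$ on $[i,i+1]$. Now (ii) gives the assertion. The value of $c$ under (L) comes from Theorem 3.1.

For the last claim, fix $M$, $\rho$ and $i$. A minimal pair on $\mathbb R$ with trajectory in $K_M$ solves, on every $[k,l]$, a problem $(P_h)$ with $h\in\mathfrak A(M)$. Let $k\to-\infty$ and $l\to\infty$, and then let $\gamma\to0$. It follows that almost surely any two such trajectories differ by at most $\rho$ on $[i,i+1]$. Taking countably many $M$, $\rho$ and $i$ completes the proof. □

## 8. Proof of Theorem 3.4

Put $\pi_{k,l}(y)=\sigma_{k,l}(y,0)-\sigma_{k,l}(0,0)$. For $y\in K_M$ and $l'>l$, Lemma 4.2 gives
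$$\sigma_{k,l'}(y,0)=\min_{z\in K_{r(M)}}\big[\sigma_{k,l}(y,z)+\sigma_{l,l'}(z,0)\big].$$
For these $z$, the difference $\sigma_{k,l}(y,z)-\sigma_{k,l}(0,z)$ is within $\Delta_{k,l}(r(M))$ of $\pi_{k,l}(y)$. Hence
$$|\pi_{k,l'}(y)-\pi_{k,l}(y)|\le\Delta_{k,l}(r(M)).$$
By (6.2), almost surely the limit $\pi_k$ exists locally uniformly, and it obeys the same bound. The argument for $\pi_l^-$ is symmetric. One more use of (3.1) gives, for $y,z\in K_M$,

$$|\sigma_{k,l}(y,z)-\sigma_{k,l}(0,0)-\pi_k(y)-\pi_l^-(z)|\le3\Delta_{k,l}(r(M)). \tag{8.1}$$

By Lemma 4.3, the functions $\pi_k$ and $\pi_l^-$ are continuous, uniformly bounded on each ball, and bounded below by $\beta(|\cdot|)-C$. So $\phi_h$ attains its infimum. After enlarging $M'$ in (P), we may assume that all its minimizers lie in $K_{M'}\times K_{M'}$ for every $h\in\mathfrak A(M)$.

By (8.1) with $M'$ in place of $M$, assertion 1 holds on the event $6\Delta_{k,l}(r(M'))\le\delta$. Theorem 3.1 gives the required bound for its probability.

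We turn to assertion 2. Put $M_1=r(M')$ and $\Delta=\Delta_{a,b}(r(M_1))$. Then $\Delta$ bounds $\Delta_{a,b}(M_1)$ and, by Lemma 4.4, also $\Delta_{k,l}(M_1)$. Let $(y^*,z^*)$ minimize $\phi_h$. Taking limits of minimal pairs from $y^*$ to $0$ and from $0$ to $z^*$, we obtain minimal pairs $(x^+,u^+)$ on $[k,\infty)$ and $(x^-,u^-)$ on $(-\infty,l]$. Their trajectories lie in $K_{M_1}$, and $x^+(k)=y^*$, $x^-(l)=z^*$.

Let $(x,u)$ be a minimal pair on $[k,l]$ from $y^*$ to $z^*$. By (8.1) it is a $6\Delta$-solution of $(P_h)$. Minimality of $(x^+,u^+)$ on $[k,b]$ gives
$$I(k,a,x^+,u^+)+\sigma_{a,b}(x^+(a),x^+(b))\le I(k,a,x,u)+\sigma_{a,b}(x(a),x^+(b)).$$
By (3.1) we may replace $x^+(b)$ by $x^-(b)$ on both sides at the price $\Delta$:

$$I(k,a,x^+,u^+)+\sigma_{a,b}(x^+(a),x^-(b))\le I(k,a,x,u)+\sigma_{a,b}(x(a),x^-(b))+\Delta. \tag{8.2}$$

In the same way, minimality of $(x^-,u^-)$ on $[a,l]$ gives

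$$\sigma_{a,b}(x(a),x^-(b))+I(b,l,x^-,u^-)\le\sigma_{a,b}(x(a),x(b))+I(b,l,x,u)+\Delta. \tag{8.3}$$

Consider the pair which equals $(x^+,u^+)$ on $[k,a]$, equals $(x^-,u^-)$ on $[b,l]$, and is minimal on $[a,b]$. By (8.2) and (8.3) it is an $8\Delta$-solution of $(P_h)$. By Theorem 3.1 it is a $\gamma$-solution with probability at least $1-2e^{-c\,\Sigma(a,b)}$. It remains to apply Lemma 7.1 on each unit interval of $[k,a]$ and $[b,l]$. Theorem 3.4 is proved.

## 9. Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* We use $f$ as in the statement, with no constant added. This does not affect the conclusions of Lemma 4.2 about trajectories. Put $r_0=|y_1-y_2|/4$ and
$$Z_\nu(t)=\int_k^t\xi(s,y_\nu)\,ds,\qquad Z=Z_2-Z_1 .$$
The steady pairs show that

$$\sigma_{k,l'}(y_\nu,y_\nu)\le Z_\nu(l'),\qquad \nu=1,2. \tag{9.1}$$

Let $(x,u)$ be a minimal pair on $[k,l']$ from $y_1$ to $y_2$. Consider the closed balls of radius $r_0$ about $y_1$ and $y_2$, and let $\nu(t)$ be the index of the ball visited most recently. Then
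$$|x(t)-y_{\nu(t)}|\le5\,d(x(t)).$$

Each change of $\nu(t)$ is preceded by a passage from one ball to the other, during which $d(x)\ge r_0$. By the equicontinuity in Lemma 4.2, a passage lasts at least a fixed time $\tau_0>0$. Put $b_0=c_*r_0^q\tau_0$, and let $N\ge1$ be the number of changes. Then
$$\int_k^{l'}f\,dt\ge\frac{Nb_0}2+\frac{c_*}2\int_k^{l'}d(x)^q\,dt .$$
Summation by parts over the times of the changes gives
$$\int_k^{l'}\xi(t,y_{\nu(t)})\,dt\ge Z_2(l')-N\max_{[k,l]}|Z| .$$

On $[i,i+1)$, assumption (V3) gives $|\xi(t,x)-\xi(t,y_{\nu(t)})|\le5L_V\epsilon_i\,d(x)$. Moreover,
$$\frac{c_*}2d^q-5L_V\epsilon_id\ge-C_1\epsilon_i^2 .$$
Here $C_1=25L_V^2/(2c_*)$ if $q=2$. If $q=1$, we require $\epsilon_*\le c_*/(10L_V)$ and take $C_1=0$.

Suppose that $\max_{[k,l]}|Z|\le b_0/4$. The preceding estimates yield
$$\sigma_{k,l'}(y_1,y_2)\ge Z_2(l')+b_0/4-C_1\Sigma(k,l).$$
The same holds with the indices $1$ and $2$ exchanged. In view of (9.1), the event (3.2) occurs with $\delta_*=b_0/4$ whenever

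$$\max_{[k,l]}|Z|\le b_0/4\quad\text{and}\quad C_1\Sigma(k,l)\le b_0/8. \tag{9.2}$$

Put $\alpha=b_0/8$ and require $\epsilon_*^2\le\alpha^2/128$. On $[i,i+1]$ the function $Z$ moves by at most $2\epsilon_i\le\alpha$. So the first condition in (9.2) holds if $|Z|\le\alpha$ at all integer times. The increments $Z(i+1)-Z(i)$ are independent, symmetric and bounded by $2\epsilon_i$.

Let $q=2$. By Kolmogorov's inequality, the first condition in (9.2) fails with probability at most $4\Sigma(k,l)/\alpha^2$. If the second condition fails, the asserted bound is trivial for large $C$. This proves the theorem for $q=2$.

Let $q=1$. The second condition in (9.2) is now automatic. Divide $[k,l]$ into at most $1+128\,\Sigma(k,l)/\alpha^2$ blocks, on each of which the sum of the $\epsilon_i^2$ is at most $\alpha^2/64$. By Kolmogorov's inequality, with probability at least $3/4$ all partial sums of the increments within a given block have absolute value at most $\alpha/2$.

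By symmetry, given the earlier blocks, with probability at least $3/8$ this happens and the total increment over the block has a nonpositive product with the value of $Z$ at its start. If this occurs in every block, then $|Z|\le\alpha/2$ at the ends of the blocks and $|Z|\le\alpha$ at all integer times. Hence (9.2) holds with probability at least
$$(3/8)^{1+128\,\Sigma(k,l)/\alpha^2}.$$
Theorem 3.5 is proved. □

*Proof of Corollary 3.6.* By (6.2), condition (a) implies (b). Suppose that (a) fails, and take an integrand as in Theorem 3.5 with $q=2$. For large $k$ we have $C\Sigma(k,\infty)\le1/2$ and $\epsilon_i\le\epsilon_*$ for all $i\ge k$. The events (3.2) decrease as $l$ grows. So with probability at least $1/2$,
$$\Delta_{k,l}(M)\ge\delta_*\quad\text{for all }l>k,$$
where $M=\max\{|y_1|,|y_2|\}$. Thus (b) fails. □
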